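\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Wc}{\overline{W}_0}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An elementary proof of global convergence\\
for the orthogonalization-free eigensolver in SpecNet2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral embeddings can be computed without orthogonalization by minimizing
a quartic function of a tall matrix, one batch of rows at a time. The main
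theorem of Chen, Li and Cheng on SpecNet2 states that this iteration
converges to global minimizers from almost every point of an explicit
region. Their argument rests on the saddle-avoidance theorem of Lee et al.,
and through it on the center-stable manifold theorem. We give a short,
self-contained proof that needs neither. Near a saddle point, we evaluate
the Hessian form, shifted by a small multiple of the identity, on the
difference of two trajectories. This shows that each line in a suitable
direction contains at most one point whose trajectory stays nearby, so
Fubini's theorem applies. The proof uses only one of the three original
stepsize restrictions, makes no assumption on the spectrum, and shows that
every trajectory from the region has a single limit.
\end{abstract}

\section{Introduction}

Spectral embedding describes a dataset by a few eigenvectors of a graph
Laplacian. On a large graph one would like to update these vectors on a
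small batch of nodes at a time, whereas keeping them orthogonal involves all
the nodes. SpecNet2, due to Chen, Li and Cheng~\cite{CLC}, resolves this
conflict by applying block coordinate descent to an unconstrained quartic
objective. Although the objective is nonconvex, their main
theorem~\cite[Theorem~5.6]{CLC} guarantees convergence to global minimizers
for almost all initial points in a prescribed region.

The difficulty in such a theorem lies at the saddle points, which are in
general degenerate and not isolated. In~\cite{CLC} they are handled by a
result of Lee et al.~\cite{Lee}, which confines the trajectories that stay
near a saddle to a center-stable manifold. To see that these trajectories
start in a null set, however, one does not have to construct a manifold. It
is enough to show that no two of them start on the same line in a fixed
direction.

The present paper derives this from the usual descent inequalities of the
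iteration. Its contributions are the following.
\begin{itemize}
\item
Saddle avoidance is proved with one explicit quadratic form and Fubini's
theorem. We use no invariant manifold, no fixed-point theorem, and no
information on the eigenvalues or invariant subspaces of the nonsymmetric
Jacobian of the iteration.

\item
The estimates specific to the objective are shortened. A rotation splits the
objective into one-column problems. This gives both the energy landscape and
the convergence of each trajectory to a point. Boundedness follows by
completing one square, with no case distinction.

\item
The theorem of~\cite{CLC} is recovered with its original constants, under
fewer hypotheses. The eigengap, the positivity of the leading eigenvalues
and two of the three stepsize restrictions are not needed.
\end{itemize}

Section~\ref{sec:background} fixes notation and reviews earlier work, and
Section~\ref{sec:solver} defines the iteration. The results are stated in
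Section~\ref{sec:theory} and discussed in Section~\ref{sec:discussion}.
Section~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:background}

\subsection{Spectral embedding and notation}

Let $W\in\bbR^{n\times n}$ be symmetric, let $D=\diag(D_1,\dots,D_n)$ be
positive definite, and let $1\le K\le n$. In spectral embedding, $W$ is an
affinity matrix, $D$ is its degree matrix, and one seeks the $K$ leading
eigenvectors of the pencil $(W,D)$. We assume no relation between $W$ and
$D$ and allow entries of either sign in $W$, so the deflated matrix used
in~\cite{CLC} is included. Put
\[
  A=D^{-\frac12}WD^{-\frac12},\qquad
  \beta_i=\Big(\sum_{j\ne i}A_{i,j}^2\Big)^{\frac12},\qquad
  d=\max_i D_i .
\]
The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $A$ are those of the
pencil, and $\lambda_k^+=\max\{\lambda_k,0\}$.

We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean
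(Frobenius) inner product and norm, and $\norm{\cdot}_2$ for the operator
norm. The $i$-th rows of $A$, $X$ and $Y$ are $A_i$, $X_i$ and $Y_i$. A
\emph{strict saddle} is a stationary point at which the Hessian has a
negative eigenvalue. A \emph{null set} is a set of Lebesgue measure zero.

\subsection{Summary of the existing proof}\label{sec:summary}

The argument of~\cite{CLC} extends that of Li, Lu and Wang~\cite{LLW} for
$K=1$ and $D=I$. It lists the stationary points, finds a bounded invariant
region, and shows that the gradient tends to zero. It then
invokes~\cite{Lee}. There, the Hessian form is shown to diverge geometrically
along a trajectory of the linearized iteration. Gelfand's formula gives an
eigenvalue of the Jacobian outside the unit disk, and the center-stable
manifold theorem~\cite[Theorem~III.7]{Shub} transfers this instability to
the nonlinear map.

The result of~\cite{Lee} concerns trajectories that have a limit. For
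$K\ge2$ the nonzero stationary points are not isolated, so a vanishing
gradient does not by itself provide a limit. A complete argument needs this
further step, and we include it.

\subsection{Other related works}

Our treatment of saddles is closest to~\cite{Lee}, from which we take the
idea of following the Hessian form. Indefinite quadratic forms evaluated on
differences of orbits are a classical tool in dynamics, in the tradition of
Lyapunov and Chetaev; see Lewowicz~\cite{Lew} and
Zgliczy\'nski~\cite{Zgl}. Jin et al.~\cite{Jin} compare two trajectories
that start apart in a direction of negative curvature in order to bound the
volume of the region where gradient descent stalls. The covering argument
that passes from one saddle to all of them is from~\cite{PP,Lee}. Mu\c{s}at
and Boumal~\cite{MB} recently extended saddle avoidance to time-dependent
iterations by means of the graph transform.

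Deducing convergence from a gradient inequality is the method of
{\L}ojasiewicz, adapted to descent algorithms in~\cite{AMA,ABS}. The two
descent inequalities used below are of the standard type in~\cite{ABS}. We
prove the required gradient inequality directly, so the general
{\L}ojasiewicz theorem is not used. For such inequalities at the global
minimizers of matrix factorization problems, see~\cite{JO}. The absence of
spurious local minima in problems of this kind goes back to~\cite{BH}, and
the landscape of the present objective is studied in~\cite{LLW,CLC,LSG}.

\section{Orthogonalization-free Iterative Eigensolver}\label{sec:solver}

\subsection{Unconstrained optimization}

The objective and its gradient are, for $Y\in\bbR^{n\times K}$,
\begin{equation}\label{eq:f}
  f(Y)=\tr\big(-2Y^\top WY+(Y^\top DY)^2\big),\qquad
  \nabla f(Y)=-4WY+4DYY^\top DY .
\end{equation}
This is the normalization in which the convergence proof of~\cite{CLC} is
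carried out. The algorithm is displayed there with additional powers of $n$,
and Appendix~\ref{app:scaling} shows that our results cover that version too.

Throughout, $X=D^{\frac12}Y$. Then $f(Y)=F(X)$ and
$\nabla f(Y)=D^{\frac12}\nabla F(X)$, where
\begin{equation}\label{eq:F}
  F(X)=\norm{A-XX^\top}^2-\norm{A}^2,\qquad \nabla F(X)=-4(A-XX^\top)X .
\end{equation}

\subsection{Batch updates}

Partition $\{1,\dots,n\}$ into batches $S_1,\dots,S_b$, and let $P_p$ be the
projection that keeps the rows in $S_p$ and sets the others to zero. For a
stepsize $\alpha>0$, define
\[
  g_p(Y)=Y-\alpha P_p\nabla f(Y),\qquad g=g_b\circ\dots\circ g_1 .
\]
The iteration visits the batches cyclically:
\begin{equation}\label{eq:iter}
  Y^{(jb+p)}=g_p\big(Y^{(jb+p-1)}\big),\qquad j\ge0,\quad 1\le p\le b .
\end{equation}
Thus $g$ is one sweep through the data, and $Y^{(jb)}=g^j(Y^{(0)})$. As
iterations on matrices, the full and the neighbor evaluation schemes
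of~\cite{CLC} are both given by~\eqref{eq:iter}. For $R>0$, the region of
initial points is the open convex set
\[
  W_0=\big\{Y\in\bbR^{n\times K}:\ \max_i\norm{D_i^{\frac12}Y_i}<R\big\}.
\]
Its closure $\Wc$ is compact, and $\norm{X}_2^2\le nR^2$ for $Y\in\Wc$.

\section{Theoretical Analysis}\label{sec:theory}

Section~\ref{sec:landscape} states two properties of the objective.
Section~\ref{sec:global} turns to the iteration and ends with the main
theorem.

\subsection{Analysis of energy landscape}\label{sec:landscape}

The first statement contains Theorem~5.1 and Corollary~5.2 of~\cite{CLC}.

\begin{theorem}\label{thm:landscape}
Every stationary point of $f$ is a strict saddle or a global minimizer. The
global minimizers are the matrices
\begin{equation}\label{eq:min}
  U\diag(\lambda_1^+,\dots,\lambda_K^+)^{\frac12}O,
\end{equation}
where $WU=DU\diag(\lambda_1,\dots,\lambda_K)$, $U^\top DU=I$, and
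$O\in\bbR^{K\times K}$ is orthogonal.
\end{theorem}

The second says that where the gradient is small, $f$ is close to one of
finitely many values.

\begin{lemma}\label{lem:gradient}
There are a finite set $\mathcal V\subset\bbR$ and a constant $C$ such that
\[
  \dist(f(Y),\mathcal V)\le C\norm{\nabla f(Y)}^{\frac43}
  \qquad\text{for all } Y\in\Wc .
\]
\end{lemma}

\subsection{Global convergence}\label{sec:global}

We impose one condition on the radius and one on the stepsize:
\begin{equation}\label{eq:hyp}
  \beta_i^2<R^2(R^2-A_{i,i})\ \text{ for all } i,
  \qquad
  \alpha L_0<1,\ \text{ where } L_0=4\norm{W}_2+12ndR^2 .
\end{equation}
Both are assumed in the next four lemmas. The first two lemmas describe a
single sweep.

\begin{lemma}\label{lem:bound}
Each $g_p$ maps $\Wc$ into $\Wc$, and $g$ maps $\Wc$ into $W_0$.
\end{lemma}

\begin{lemma}\label{lem:sweep}
For all $Y,Z\in\Wc$,
\begin{align}
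  \norm{g(Y)-Y}^2&\le 2\alpha\big(f(Y)-f(g(Y))\big),\label{eq:descent}\\
  \alpha\norm{\nabla f(Y)}&\le 2\sqrt b\,\norm{g(Y)-Y},\label{eq:error}\\
  \norm{g(Y)-g(Z)}&\ge(1-\alpha L_0)^b\norm{Y-Z}.\label{eq:inverse}
\end{align}
\end{lemma}

The inequalities~\eqref{eq:descent} and~\eqref{eq:error} are used twice.
Summed along a trajectory, they give a limit. Linearized at a strict saddle,
they show that almost every nearby trajectory leaves.

\begin{lemma}\label{lem:limit}
For every $Y^{(0)}\in W_0$, the sequence $Y^{(\ell)}$ converges to a
stationary point of $f$ in $\Wc$.
\end{lemma}

\begin{lemma}\label{lem:saddle}
Every strict saddle $Y^\star\in\Wc$ is the center of a closed ball $B$ of
positive radius such that
\[
  T_B=\{Y:\ g^j(Y)\in B\text{ for all } j\ge0\}
\]
is a null set.
\end{lemma}

\begin{theorem}[Global Convergence]\label{thm:main}
Assume~\eqref{eq:hyp}. For every $Y^{(0)}\in W_0$, the
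iteration~\eqref{eq:iter} converges to a stationary point of $f$. For all
$Y^{(0)}\in W_0$ outside a null set, the limit is a global minimizer.
\end{theorem}

The hypotheses of~\cite[Theorem~5.6]{CLC} involve the constants
\begin{align*}
  M_1&=\max_i\frac{W_{i,i}+\sqrt{W_{i,i}^2+D_i^2\beta_i^2+D_i/2}}{2D_i},\\
  M(R)&=3\Big(R^2\max_iW_{i,i}^2+d^2n^2K^2R^6+nR^2\max_iD_i^2\beta_i^2\Big).
\end{align*}
(The quantity $D_i^2\beta_i^2$ is written there as
$D_i\norm{W_{i,i^c}D_{i^c}^{-1/2}}_2^2$, with $i^c$ the indices other than
$i$.) That theorem assumes that $R\ge2\sqrt{M_1}$ and that $\alpha$ is less
than each of three numbers, one of which is $1/(16M(R))$. It is therefore
contained in the following statement.

\begin{corollary}\label{cor:original}
If $R\ge2\sqrt{M_1}$ and $0<\alpha<1/(16M(R))$, then~\eqref{eq:hyp} holds.
Hence the iteration~\eqref{eq:iter} converges to a global minimizer of $f$
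for almost every $Y^{(0)}\in W_0$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The main simplification is the proof of Lemma~\ref{lem:saddle}, which
replaces both the instability analysis of block coordinate descent
in~\cite{Lee} and the center-stable manifold theorem. Its outline is a
classical cone argument. What makes it short is that the cone can be written
down from the Hessian, and that its invariance follows from two inequalities
already needed for convergence. The whole proof uses only calculus, the
spectral theorem for symmetric matrices, Fubini's theorem, countable
subcovers, and the fact that Lipschitz maps between Euclidean spaces of the
same dimension preserve null sets.

Like the original result, Theorem~\ref{thm:main} concerns the iteration on
matrices with a fixed cyclic order of batches. It does not address the neural
network parametrization, and it gives no bound on the time that a trajectory
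spends near a saddle.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Theorem~\ref{thm:landscape} and
Lemma~\ref{lem:gradient}}

For orthogonal $O$ we have $F(XO)=F(X)$ and $\nabla F(XO)=\nabla F(X)O$. In
both proofs we may therefore assume that
$X^\top X=\diag(\sigma_1,\dots,\sigma_K)$ with
$\sigma_1\ge\dots\ge\sigma_K\ge0$. For such $X$, with columns
$x_1,\dots,x_K$, the $k$-th column of $\nabla F(X)$ is $-4(A-\sigma_kI)x_k$.
Moreover, for any matrix with orthogonal columns,
\begin{equation}\label{eq:split}
  F(X)=\sum_{k=1}^K\phi(x_k),\qquad \phi(x)=\norm{x}^4-2x^\top Ax .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
At a stationary point, $Ax_k=\sigma_kx_k$ for all $k$. Extend the nonzero
columns to an orthogonal eigenbasis of $A$ by adding unit vectors. Suppose
that an added vector $u$ has eigenvalue $\mu>\sigma_K$. Replacing $x_K$ by
$x_K+tu$ keeps the columns orthogonal and, by~\eqref{eq:split}, changes $F$
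by $-2(\mu-\sigma_K)t^2+t^4$. So the point is a strict saddle.

Otherwise all added vectors have eigenvalue at most $\sigma_K$. Then
$\sigma_k=\lambda_k^+$ for all $k$, and $Y$ has the form~\eqref{eq:min}. All
matrices of this form have the same value $-\sum_{k\le K}(\lambda_k^+)^2$.
By~\eqref{eq:F}, $f$ is coercive and so has a global minimizer, which is a
stationary point but not a strict saddle. Hence this common value is the
minimum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Let $\Sigma=\{0,\lambda_1,\dots,\lambda_n\}$, and let $\gamma>0$ be a lower
bound for the distances between distinct points of $\Sigma$. For a column
$x$, put $\sigma=\norm{x}^2$ and $h=(A-\sigma I)x$, and let $\lambda$ be a
point of $\Sigma$ nearest to $\sigma$. Then $\abs{\sigma-\lambda}\le\sigma$,
and for every $j$,
\[
  \abs{\sigma-\lambda}\le\abs{\lambda_j-\sigma},\qquad
  \gamma\abs{\lambda_j-\lambda}\le(\lambda_j-\lambda)^2
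  \le4(\lambda_j-\sigma)^2 .
\]
Expanding $x$ in an orthonormal eigenbasis of $A$ gives
$\norm{h}^2\ge\sigma(\sigma-\lambda)^2\ge\abs{\sigma-\lambda}^3$ and
$\gamma\abs{x^\top(A-\lambda I)x}\le4\norm{h}^2$. Therefore
\[
  \abs{\phi(x)+\lambda^2}
  =\big|(\sigma-\lambda)^2-2x^\top(A-\lambda I)x\big|
  \le\norm{h}^{\frac43}+\frac8\gamma\norm{h}^2 .
\]
Here $4\norm{h}\le\norm{D^{-\frac12}}_2\norm{\nabla f(Y)}$, which is bounded
on $\Wc$. Summing over the columns proves the lemma with
$\mathcal V=\{-\mu_1^2-\dots-\mu_K^2:\ \mu_k\in\Sigma\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Let $Y\in\Wc$, $i\in S_p$ and $\tau=4\alpha D_i$. Put $w=X_iX^\top$ and
$t=\norm{X_i}^2$. The $i$-th entry of $w$ is $t$, so $\norm{w}\ge t$. Let $a$
be the row $A_i$ with its $i$-th entry replaced by $R^2$, so that
$\norm{a}^2=R^4+\beta_i^2$. By~\eqref{eq:F}, the map $g_p$ changes $X_i$ to
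\[
  X_i^+=X_i+\tau(A_i-w)X=cX_i+\tau(a-w)X,\qquad c=1-\tau(R^2-A_{i,i}).
\]
Since $D_i\abs{A_{i,i}}\le\norm{W}_2$, we have
$\tau(\abs{A_{i,i}}+3nR^2)\le\alpha L_0<1$. Together with the first condition
in~\eqref{eq:hyp}, this gives
\[
  2\tau nR^2<c<1,\qquad \tau\beta_i^2<(1-c)R^2 .
\]
In particular $\tau\norm{X}_2^2\le c$, and $ct-\tau t^2$ is increasing for
$0\le t\le R^2$. Hence
\begin{align*}
  \norm{X_i^+}^2
  &\le c^2t+2c\tau\ip{a-w}{w}+c\tau\norm{a-w}^2
   =c\big(ct-\tau\norm{w}^2+\tau\norm{a}^2\big)\\
  &\le c\big(ct-\tau t^2+\tau R^4+\tau\beta_i^2\big)
   \le c\big(cR^2+\tau\beta_i^2\big)<R^2 .
\end{align*}
Rows outside $S_p$ do not change, and a sweep updates every row.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
For a direction $V$, with $E=D^{\frac12}V$, we have
\[
  \nabla^2f(Y)V=-4WV+4D^{\frac12}\big(EX^\top X+XE^\top X+XX^\top E\big).
\]
For $Y\in\Wc$ this has norm at most $L_0\norm{V}$, so $\nabla f$ is
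$L_0$-Lipschitz on the convex set $\Wc$. Thus
$\norm{g_p(Y)-g_p(Z)}\ge(1-\alpha L_0)\norm{Y-Z}$. By Lemma~\ref{lem:bound}
these bounds can be composed, which gives~\eqref{eq:inverse}.

Start the iteration at $Y^{(0)}=Y$ and put
$\Delta_p=Y^{(p)}-Y^{(p-1)}=-\alpha P_p\nabla f(Y^{(p-1)})$ for
$1\le p\le b$. These increments occupy disjoint rows, so
$s=\norm{g(Y)-Y}$ satisfies $s^2=\sum_p\norm{\Delta_p}^2$ and
$\norm{Y^{(p-1)}-Y}\le s$. The Lipschitz bound and $\alpha L_0<1$ give
\begin{align*}
  f(Y^{(p)})-f(Y^{(p-1)})
  &\le-\frac1\alpha\norm{\Delta_p}^2+\frac{L_0}2\norm{\Delta_p}^2
   \le-\frac1{2\alpha}\norm{\Delta_p}^2,\\
  \alpha\norm{P_p\nabla f(Y)}
  &\le\norm{\Delta_p}+\alpha L_0\norm{Y^{(p-1)}-Y}\le2s .
\end{align*}
Summing the first line over $p$ gives~\eqref{eq:descent}. Squaring and
summing the second gives~\eqref{eq:error}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
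Put $s_j=\norm{Y^{(jb+b)}-Y^{(jb)}}$. By~\eqref{eq:descent}, the values
$f(Y^{(jb)})$ decrease to a finite limit $f_\infty$, and $s_j\to0$.
By~\eqref{eq:error} and Lemma~\ref{lem:gradient}, $f_\infty\in\mathcal V$.
For large $j$, the distance from $f(Y^{(jb)})$ to the finite set $\mathcal V$
is therefore $e_j=f(Y^{(jb)})-f_\infty$, and the same two bounds give
$e_j^{3/4}\le C's_j$ for a constant $C'$. Using~\eqref{eq:descent} and
$u^4-v^4\le4u^3(u-v)$ for $u\ge v\ge0$, we obtain
\[
  s_j^2\le2\alpha(e_j-e_{j+1})
  \le8\alpha C's_j\big(e_j^{1/4}-e_{j+1}^{1/4}\big).
\]
Thus $s_j\le8\alpha C'(e_j^{1/4}-e_{j+1}^{1/4})$ for large $j$, and
$\sum_js_j<\infty$. So $Y^{(jb)}$ converges in $\Wc$, and its limit is
stationary by~\eqref{eq:error}. Each row of an intermediate iterate
$Y^{(jb+p)}$ equals the same row of $Y^{(jb)}$ or of $Y^{(jb+b)}$, so the
whole sequence converges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
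Since $g(Y^\star)=Y^\star$, Lemma~\ref{lem:bound} places $Y^\star$ in the
open set $W_0$. Let $H=\nabla^2f(Y^\star)$ and $q(V)=\alpha\ip{V}{HV}$, and
let $J=g'(Y^\star)$ be the derivative of the polynomial map $g$. Substitute
$Y=Y^\star+tV$ in~\eqref{eq:descent} and~\eqref{eq:error}, divide by $t^2$
and $t$ respectively, and let $t\downarrow0$. With $r(V)=\norm{JV-V}$, the
result is
\begin{equation}\label{eq:linear}
  q(JV)\le q(V)-r(V)^2,\qquad \alpha\norm{HV}\le2\sqrt b\;r(V).
\end{equation}
As $H$ is symmetric, $\abs{\ip{V}{HV}}\le\norm{HV}^2/\kappa$, where $\kappa$
is the least modulus of a nonzero eigenvalue of $H$. By the second inequality
in~\eqref{eq:linear}, there is thus a $\delta>0$ with
$4\delta\abs{q(V)}\le r(V)^2$ for all $V$. We also have
\[
  \norm{JV}^2\le(\norm{V}+r(V))^2
  \le(1+\delta)\norm{V}^2+(1+\delta^{-1})r(V)^2 .
\]
Fix $V_0$ with $q(V_0)<0$, and define
\[
  Q(V)=q(V)+\varepsilon\norm{V}^2,
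\]
with $\varepsilon>0$ so small that $Q(V_0)<0$ and
$\varepsilon(1+\delta^{-1})\le\frac12$. Adding the bounds for $q(JV)$ and
$\varepsilon\norm{JV}^2$, and using $-\frac12r(V)^2\le2\delta q(V)$, we get
\begin{equation}\label{eq:margin}
  Q(JV)\le q(V)-\tfrac12r(V)^2+\varepsilon(1+\delta)\norm{V}^2
  \le(1+2\delta)Q(V)-\varepsilon\delta\norm{V}^2 .
\end{equation}

Because of the last term, $Q(\tilde JV)\le(1+2\delta)Q(V)$ holds for all $V$
whenever the linear map $\tilde J$ is close enough to $J$. For $Y,Z$ in a
closed ball $B$ centered at $Y^\star$, we have $g(Y)-g(Z)=\tilde J(Y-Z)$ with
$\tilde J=\int_0^1g'(Z+t(Y-Z))\,\mathrm dt$. By continuity of $g'$, we can
therefore choose $B$ so small that
\begin{equation}\label{eq:pair}
  Q\big(g(Y)-g(Z)\big)\le(1+2\delta)\,Q(Y-Z)\qquad\text{for all } Y,Z\in B .
\end{equation}

Suppose that $Y,Z\in T_B$ differ by a nonzero multiple of $V_0$. Then
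$Q(Y-Z)<0$, and~\eqref{eq:pair} gives
\[
  Q\big(g^j(Y)-g^j(Z)\big)\le(1+2\delta)^jQ(Y-Z)\longrightarrow-\infty .
\]
This is impossible because $B$ is bounded. So the closed set
$T_B=\bigcap_{j\ge0}(g^j)^{-1}(B)$ meets each line parallel to $V_0$ in at
most one point. By Fubini's theorem it is null.
\end{proof}

\begin{remark}
The form $q$ vanishes on the kernel of $H$, and so has no margin there to
absorb the nonlinear part of $g$. The shift $\varepsilon\norm{V}^2$ creates
the margin in~\eqref{eq:margin}. This is why degenerate and non-isolated
saddles need no separate treatment.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:limit} and Theorem~\ref{thm:landscape}, every trajectory
from $W_0$ converges to a global minimizer or to a strict saddle in $\Wc$.
Cover these saddles by the interiors of countably many balls $B_m$ from
Lemma~\ref{lem:saddle}. A trajectory that converges to a strict saddle
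eventually stays in some $B_m$, so its initial point lies in
\[
  \bigcup_{m}\bigcup_{j\ge0}\{Y\in W_0:\ g^j(Y)\in T_{B_m}\}.
\]
By Lemma~\ref{lem:bound} and~\eqref{eq:inverse}, the restriction of $g^j$ to
$W_0$ has a Lipschitz inverse on its image. Each set in this countable union
is therefore a Lipschitz image of a null set, and the union is null.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}

\begin{proof}
The condition $R^2\ge4M_1$ says that
$R^2/2-A_{i,i}\ge\big(A_{i,i}^2+\beta_i^2+1/(2D_i)\big)^{1/2}$ for all $i$.
Squaring gives
\begin{equation}\label{eq:radius}
  \beta_i^2+\frac1{2D_i}\le R^2\Big(\frac{R^2}4-A_{i,i}\Big),
\end{equation}
which implies the first condition in~\eqref{eq:hyp}. For the second, it
suffices to show that $L_0\le16M(R)$. Write $M(R)=3R^2N^2$, where
\[
  N=\big(\omega^2+\nu^2+(ndKR^2)^2\big)^{\frac12},\qquad
  \omega=\max_i\abs{W_{i,i}},\qquad \nu=\sqrt n\max_iD_i\beta_i .
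\]
Multiplying~\eqref{eq:radius} by $2D_i$ gives
$1\le R^2(D_iR^2/2-2W_{i,i})\le3R^2N$, so $N\le M(R)$. The symmetric matrix
$W$ is similar to $DA=D^{\frac12}WD^{-\frac12}$, so $\norm{W}_2$ is the
spectral radius of $DA$. The diagonal part of $DA$ has operator norm
$\omega$, and its off-diagonal part has Frobenius norm at most $\nu$. Hence
$\norm{W}_2\le\norm{DA}_2\le\omega+\nu$, and the Cauchy--Schwarz inequality
gives
\[
  L_0\le4\big(\omega+\nu+3ndKR^2\big)\le4\sqrt{11}\,N\le16M(R).\qedhere
\]
\end{proof}

\appendix

\section{Scaling of the objective and the iteration}\label{app:scaling}

Section~3 of~\cite{CLC} uses the objective $f_2(Y)=f(Y/n)$ and the batch
update
\[
  Y\longmapsto Y-\alpha P_p\Big(-\frac4nWY+\frac4{n^3}DYY^\top DY\Big)
  =Y-\alpha P_p(\nabla f)(Y/n).
\]
In the variable $Z=Y/n$, this is the iteration~\eqref{eq:iter} with stepsize
$\alpha/n$. If $Y^{(0)}\in W_0$, then $Z^{(0)}\in W_0$, and if $\alpha$
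satisfies~\eqref{eq:hyp}, then so does $\alpha/n$. Multiplication by $n$
preserves null sets and maps the minimizers of $f$ onto those of $f_2$.
Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:original} hold for the
scaled iteration and $f_2$, with the same region and the same constants.
Theorem~\ref{thm:landscape} holds for $f_2$ with the normalization
$U^\top DU=n^2I$.

\end{document}
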